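# The Regret of Optimizing Age of Information without Knowing the Age or the Traffic Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a base station (BS) that polls up to $K$ of $N$ renewal sources per slot and forwards their packets over unreliable, delayed links of known reliability. The BS reads no timestamps and receives no feedback from the destinations. It sees only whether a received packet is new or repeated, so it never observes the Age of Information (AoI) that it tries to minimize.

In this paper, the inter-generation distributions are also unknown. We assume that their tails decay exponentially in a uniform sense, with a known constant, and that at most $K$ sources have both random traffic and a loss-free uplink. We construct a policy whose expected weighted AoI, summed over $T$ slots, is within $O(T^{2/3}\log^5T)$ of the best policy that has the same observations and knows the distributions. The bound needs no mixing assumption and holds uniformly over Bernoulli, periodic and nearly periodic traffic. Its constant depends on the network, and the policy is not computationally efficient. We also show that the exponent cannot be improved in general: in one fixed two-source network with loss-free links, every policy has worst-case regret $\Omega(T^{2/3})$, even if it knows the generation rates.

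## I. Introduction

The Age of Information measures how old the freshest packet at a destination is. A scheduler in the middle of a network often cannot measure it, because timestamps belong to the application and destinations are far away.

Zhao and Kadota [1] showed that AoI-aware scheduling is still possible in this situation. Their BS records which received packets are new and which are repeated, estimates the AoI from this record, and runs a Max-Weight policy on the estimates. The estimator needs the inter-generation distribution of every source, and the guarantee is an optimality ratio of at least 3. They list estimation of the generation processes as future work.

A BS that cannot read timestamps is unlikely to be given their statistics. In this paper, we ask whether it can nevertheless learn to schedule *optimally*, and how fast.

**Challenge.** There are three obstacles. First, the cost is never observed, and the polls of a good schedule need not reveal which of two schedules is better. Second, nearly periodic sources forget their phases arbitrarily slowly, so a tiny model error can eventually make a state estimate useless. Third, when $K<N$, the BS cannot watch all sources at once. While it locates the phase of one source, it misses information about the others.

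**Main Contributions.** We consider the model of [1] without destination feedback and with known channel reliabilities. Regret is measured against the optimal policy that knows the distributions and the horizon.

- We prove a lower bound $\Omega(T^{2/3})$ for a fixed two-source network with loss-free links (Theorem 1). The hard instances are Bernoulli traffic with a slightly altered variance. The variance determines which schedule is optimal, but near-optimal schedules cannot see it to first order.
- We construct a policy with regret $O(T^{2/3}\log^5T)$ (Theorem 8). It requires a known exponential tail bound, and that at most $K$ random sources have loss-free uplinks. Under these conditions, one policy attains the optimal long-run AoI for every distribution. The guarantee is statistical: the planning step is expensive, and our constant is at least exponential in $N$.
- We replace mixing by two facts, valid under the same conditions. Knowing the hidden state is worth only a polylogarithmic amount of total AoI (Proposition 5). As a consequence, the second moment of the cost difference between two policies is controlled by their own regrets, which makes the loss from a model error quadratic (Proposition 7).

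**Related Work.** Scheduling with hidden source timestamps and known statistics is studied in [1], [3]. In [2], the distribution is replaced by a Bernoulli approximation with the same rate, and the resulting policy is evaluated by emulation and simulation. Online learning for AoI has been studied for unknown channels [4], unknown cost functions [5] and unknown queue statistics [6].

The closest observation model is in web crawling. Upadhyay et al. [7] obtain $O(\sqrt T)$ regret from one-bit change signals, for Poisson sources and against the best fixed-rate randomized policy. For general partially observed problems, Xiong et al. [8] obtain $O(T^{2/3}\sqrt{\log T})$ regret by alternating exploration and planning, as we do. They require transition probabilities bounded away from zero and linearly independent observation distributions, and both conditions fail here. The restless bandit bounds of Ortner et al. [9] assume that the selected arm's state is observed, and they depend on mixing times. We know of no earlier sublinear regret bound for the model of [1].

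Several tools are borrowed. The two-point argument in Sec. III follows the pattern of $T^{2/3}$ lower bounds in partial monitoring [10]. Proposition 6 uses a drift argument in the style of Hajek [11]. Comparing means through Hellinger distance and second moments is standard in second-order regret analysis [12].

Sec. II describes the model, and Sec. III proves the lower bound. Sec. IV treats known statistics with an unknown state. Sec. V bounds the effect of estimation errors. Sec. VI presents and analyzes the learning policy, and Sec. VII concludes.

## II. Network Model

Time is slotted. Each source $i\in\{1,\dots,N\}$ generates a packet in slot 1. Its inter-generation periods $X_i\ge1$ are i.i.d. with probability mass function (PMF) $f_i$ and tail $\bar F_i(x)=\mathbb P(X_i>x)$. A source keeps only its latest packet. The *system time* $z_i(t)$ is the number of slots since that packet was generated, so $z_i(t)=0$ in a generation slot.

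In each slot, the BS polls at most $K$ sources, and $u_i(t)=1$ indicates a poll of source $i$. The poll succeeds if $c_i^S(t)=1$. The packet then reaches its destination $\theta_i$ slots later if $c_i^D(t)=1$. The channel variables are Bernoulli with known means $p_i^S,p_i^D\in(0,1]$. All channel variables and generation processes are independent.

For an integer $\mu\ge1$, let $\mathcal F_\mu$ be the set of $f=(f_1,\dots,f_N)$ such that:

- **(A1)** $\bar F_i(x+\mu)\le\frac12\bar F_i(x)$ for all $i$ and all integers $x\ge0$.
- **(A2)** At most $K$ sources have both $p_i^S=1$ and a non-constant $X_i$.

Condition (A1) holds for every PMF on $\{1,\dots,\mu\}$, and for Bernoulli generation with $(1-\lambda_i)^\mu\le\frac12$. Condition (A2) is vacuous when all uplinks are lossy.

### A. Age of Information at the Destinations

The AoI satisfies $h_i(t+\theta_i+1)=z_i(t)+\theta_i+1$ if $u_i(t)c_i^S(t)c_i^D(t)=1$, and it grows by one otherwise. Initially $h_i(1)=1$.

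The BS never observes $c_i^D$, so we may average over these variables. Let $g_i(t)$ be the resulting conditional mean of $h_i(t+\theta_i)-\theta_i$. With $\xi_i(t)=u_i(t)c_i^S(t)p_i^D$,

$$g_i(t+1)=(1-\xi_i(t))\,g_i(t)+\xi_i(t)\,z_i(t)+1,\qquad g_i(1)=1.\tag{1}$$

Always $g_i(t)\ge z_i(t)$. For weights $\alpha_i>0$, define

$$A(t)=\sum_i\alpha_ig_i(t),\qquad J_T(\pi,f)=\mathbb E\sum_{t=1}^TA(t).$$

The Expected Weighted Sum AoI (EWSAoI) of [1], taken as an upper limit, equals $\frac1N\big(\limsup_TJ_T/T+\sum_i\alpha_i\theta_i\big)$.

### B. Observable Network State at the Base Station

The BS sees which polls succeed. Each successful poll also yields a *flag*. The flag is *new* if the source has generated a packet since its previous successful poll, and *repeated* otherwise. This is the observation of [1] with infinite feedback delay.

A policy maps past observations and an independent random seed to decisions. Its regret is

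$$\mathrm{Reg}_T(\pi,f)=J_T(\pi,f)-\min_{\pi'}J_T(\pi',f),$$

where the minimizer may depend on $f$ and $T$.

## III. Lower Bound on the Achievable Regret

**Theorem 1.** *There are a network with $N=2$, $K=1$, $p_i^S=p_i^D=1$ and $\theta_i=0$, and constants $c,T_0>0$ and $\lambda\in(0,1)$, with the following property. For every $T\ge T_0$ and every policy $\pi$,*

$$\mathrm{Reg}_T(\pi,f)\ge c\,T^{2/3}$$

*for some $f\in\mathcal F_1$ with $\mathbb E[X_1]=1/\lambda$ and $X_2\equiv1$.*

We build the network, prove three propositions about it, and then prove the theorem.

Let $\alpha_1=1$, $\alpha_2=\alpha$ and $X_2\equiv1$. For a small $q>0$ and $\lambda=1-q$, give source 1 the tail

$$\bar F^\Delta(z)=q^z(1+\Delta\varphi(z)),\qquad \varphi(2)=-q^{-2},\quad\varphi(3)=q^{-3},\quad\varphi(z)=0\text{ otherwise}.$$

This adds $\Delta,-2\Delta,\Delta$ to the geometric PMF at $2,3,4$, and leaves the mean unchanged. Call the resulting model $f^\Delta$. It belongs to $\mathcal F_1$ for small $q$ and $|\Delta|$.

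Two changes can only help a policy: polling source 2 whenever source 1 is not polled, and granting a free extra poll of source 1 in slot 1. Let $1=t_0<\dots<t_n$ be the polls of source 1 before slot $T$. Source 2 reveals nothing, so the *window* $w_k=t_{k+1}-t_k$ is chosen right after poll $k$.

Set $\nu_0=0$. Set $\nu_{k+1}=\nu_k+1$ if $w_k=1$, and $\nu_{k+1}=1$ otherwise. By (1), the total cost is

$$\alpha T+1+\sum_{k<n}\Big(w_kz_1(t_k)+\tfrac12w_k(w_k+1)+\alpha\nu_{k+1}\Big)+\sum_{t=t_n+1}^Tg_1(t).\tag{2}$$

### A. Two Optimal Policies for Bernoulli Traffic

Let $m_k$ be the conditional mean of $z_1(t_k)$ given the observations, computed for $\Delta=0$. The *state* is $(m,\nu)$. When $\Delta=0$, a window $w$ ends in a repeated flag with probability $q^w$, and then $m$ becomes $m+w$. After a new flag, $m$ becomes

$$\bar z_w=\frac{\sum_{j<w}jq^j}{\sum_{j<w}q^j},\qquad 0=\bar z_1<\bar z_2<\dots\le2q.$$

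A state is *fresh* if $m\le2q$, *intermediate* if $1\le m<4$, and *stale* if $m\ge4$. A window is *regular* if $w\in\{4,5\}$ in a fresh state, or $w\in\{1,2\}$ in a stale state. All other windows are *irregular*. In Propositions 2 and 4, implied constants are absolute.

**Proposition 2.** *For all small $q$, there are $\alpha=10+O(q)$, $\Gamma=5+O(q)$ and a function $V$ with $|V(m,\nu)|=O(1+m)$ such that*

$$G:=wm+\tfrac12w(w+1)+\alpha\nu'-\Gamma w+(1-q^w)V(\bar z_w,\nu')+q^wV(m+w,\nu')-V(m,\nu)$$

*is nonnegative for regular windows and at least $1/7$ for irregular ones. Here $\nu'$ is the next value of $\nu$.*

*Moreover, there are two stationary policies $\pi_4,\pi_5$ that use only regular windows with $G=0$. They agree except at $m=\bar z_2$, where $\pi_r$ chooses $w=r$. Both choose $w=4$ at $\bar z_4$ and $\bar z_5$, and $w=2$ in stale states with $m<6$ and $\nu=1$.*

*Proof.* Put $v_4=0$. Let $(v_1,v_2,v_5,\Gamma,\alpha)$ range over the cube of radius $1/2$ around $(0,0,0,5,10)$. For $m\ge4$ and $\nu\ge1$, define $U$ by

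$$U(m,\nu)=\min_{w\in\{1,2\}}\Big\{wm+\tfrac12w(w+1)+\alpha\nu'-\Gamma w+(1-q^w)v_w+q^wU(m+w,\nu')\Big\}.$$

The right side is a contraction, with factor $3q/2$, in the norm $\sup|U|/m$. Iterating from zero shows that $0\le U=O(m)$, that $U$ is 3-Lipschitz in $m$, and that $U$ is continuous in the five parameters.

For $m\le2q$ and $w\in\{4,5\}$, let $Q_w(m)$ be the expression in braces, with $\nu'=1$. We require

$$Q_4(\bar z_4)=0,\quad Q_4(\bar z_5)=v_5,\quad Q_4(\bar z_2)=Q_5(\bar z_2)=v_2,\quad Q_5(\bar z_1)=v_1.$$

Up to continuous terms of size $O(q)$, we have $Q_4=10+\alpha-4\Gamma$ and $Q_5=15+\alpha-5\Gamma+v_5$. Without those terms, the five equations form a nonsingular affine system with solution $(0,0,0,5,10)$. Brouwer's theorem therefore gives an exact solution within $O(q)$ of that point.

Define $V=\min\{Q_4,Q_5\}$ on fresh states, $V=0$ on intermediate states, and $V=U$ on stale states. The difference $Q_5-Q_4$ is increasing in $m$ and vanishes at $\bar z_2$. Hence $V(\bar z_w,\cdot)=v_w$ for $w\in\{1,2,4,5\}$.

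It follows that $G\ge0$ for regular windows, with equality for the minimizers. These minimizers define $\pi_4$ and $\pi_5$. In a stale state with $m<6$ and $\nu=1$, the choices $w=1$ and $w=2$ give $m+16+O(q)$ and $2m+3+O(q)$, so $w=2$ is the minimizer.

Since $V\ge-O(q)$ everywhere, every window satisfies

$$G\ge wm+\tfrac12(w-4)(w-5)-O(qw)-V(m,\nu).$$

We check the irregular windows by type of state.

- In a fresh state, $V=O(q)$, and $\frac12(w-4)(w-5)\ge w/6$ for $w\notin\{4,5\}$.
- In an intermediate state, $V=0$ and $wm\ge w$.
- In a stale state, $V\le2m+3+O(qm)$. For $w\ge3$ we have $(w-2)m\ge4$, so $G\ge\frac14(w-2)m-O(q(w+m))$.

In each case, $G\ge1/7$ for small $q$. ∎

### B. What the Flags Reveal

**Proposition 3.** *Fix $q$. The following hold uniformly over histories as $\Delta\to0$, with constants that depend on $q$.*

*(i) The conditional mean of $z_1(t_k)$ under $f^\Delta$ is $m_k+\Delta\ell_k+O(\Delta^2)$. Here $\ell_k$ is a bounded function of the history that does not depend on $\Delta$.*

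*(ii) Window $k$ ends in a repeated flag with conditional probability $q^{w_k}(1+e_k)$, where $e_k=O(\Delta)$. In stale states, $e_k=0$. If window $k$ and its predecessor (if any) are regular, then $e_k=O(\Delta^2)$.*

*Proof.* Suppose that the last new flag ended a window of length $w$, and that the repeated flags since then span $d\ge0$ slots. For the flag in slot 1, take $w=1$. Let $a(s)$ be the probability of a generation in slot $s$ of that window, given the history at its start. By the renewal property,

$$\mathbb P\big(z_1(t_k)=d+j\mid\text{history}\big)\ \propto\ a(w-j)\,\bar F^\Delta(d+j),\qquad0\le j<w.\tag{3}$$

At system time $z$, the probability of a generation in the next slot is

$$1-\bar F^\Delta(z+1)/\bar F^\Delta(z)=\lambda+\Delta q\big(\varphi(z)-\varphi(z+1)\big)+O(\Delta^2).$$

It equals $\lambda$ unless $z\in\{1,2,3\}$. Hence $a(s)=\lambda+O(\Delta)$, and every posterior (3) is within a factor $1+O(\Delta)$ of its value at $\Delta=0$.

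Given the history at the start of the window, the probability of each system time at a later slot is also within $O(\Delta)$ of its value at $\Delta=0$. Indeed, it is either $a(s)\bar F^\Delta(z)$ for some $s$, or a posterior probability times a ratio of tails. Therefore $a(s)=\lambda+\Delta a'(s)+O(\Delta^2)$, where

$$a'(s)=\sum_{z=1}^3q\big(\varphi(z)-\varphi(z+1)\big)P_{s-1}(z),\tag{4}$$

and $P_{s-1}$ is the conditional law, for $\Delta=0$, of the system time $s-1$ slots after the poll that opens the window.

Expanding (3) proves (i) with

$$\ell_k=\mathrm{Cov}\Big(j,\ a'(w-j)/\lambda+\varphi(d+j)\Big),\qquad\mathbb P(j)\propto q^j,\quad0\le j<w.\tag{5}$$

For (ii), the probability in question is

$$\frac{\sum_{j<w}a(w-j)\bar F^\Delta(d+j+w_k)}{\sum_{j<w}a(w-j)\bar F^\Delta(d+j)}.$$

This is always $q^{w_k}(1+O(\Delta))$, and it is exactly $q^{w_k}$ if $d\ge4$.

It remains to treat $d=0$, $w_k\ge4$ and $w\ne3$. The numerator is then $q^{w_k}\sum_ja(w-j)q^j$. The denominator differs from $\sum_ja(w-j)q^j$ by zero if $w\le2$, and by $\Delta\big(a(w-3)-a(w-2)\big)=O(\Delta^2)$ if $w\ge4$. ∎

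Regular windows therefore hide $\Delta$ to first order. The cost does not: its first-order term is $\Delta Z$, where $Z=\sum_{k<n}w_k\ell_k$.

**Proposition 4.** *Under $\Delta=0$ and $\pi_r$, the ratio $\mathbb E[Z]/T$ converges to a limit $\Lambda_r$. For all small $q$, $\Lambda_4>\Lambda_5$.*

*Proof.* From a fresh state, $P_{s-1}(z)\le q^z$, so (4) gives $a'=O(1)$. From a stale state, $a'(1)=a'(2)=0$. Since $\mathbb E[j]\le2q$, the term $a'$ contributes $O(q)$ to (5). For $w\ge4$,

$$\mathrm{Cov}(j,\varphi(j))=\frac{\lambda(3-2)}{1-q^w}=1+O(q).$$

Thus, under either policy:

- $\ell_k=1+O(q)$ after a new flag that ends a window of length 4 or 5;
- $\ell_k=0$ after a new flag that ends a window of length 1 or 2;
- $\ell_k=O(q)$ in stale states.

After two consecutive new flags that both end windows of length 4, $\ell_k$ takes a fixed value $\ell^*=1+O(q)$.

Visits to $m=\bar z_2$ are regeneration times. A cycle begins with a run of fresh states, of mean duration $4q^{-4}(1+O(q))$. It then enters a stale state with $m<6$ and $\nu=1$, and uses a window of length 2. With probability $1-q^2$, this ends the cycle. Each later stale window ends the stale run with probability at least $1-q$. Hence the expected numbers of further stale polls and of further fresh runs are $O(q^2)$. The mean cycle length is $4q^{-4}(1+O(q))$.

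Now sum $w_k(\ell_k-\ell^*)$ over a cycle. In each fresh run, only the first three polls can contribute. The first poll of the cycle contributes $-r+O(q)$, and the next two fresh polls contribute $O(q)$. The first stale poll contributes $-2+O(q)$. The remaining terms have mean $O(q^2)$. The renewal-reward theorem gives

$$\Lambda_r=\ell^*-\tfrac14q^4\big(r+2+O(q)\big).\qquad∎$$

### C. Proof of Theorem 1

Fix a small $q$ and the weight $\alpha$ of Proposition 2. Constants $C$ may now depend on $q$. Let $I$ be the number of irregular windows with $k<n$.

Insert Proposition 3(i) and the definition of $G$ into (2). The terms in $V$ telescope, except that $G$ uses the flag probabilities of $\Delta=0$. By Proposition 3(ii), this discrepancy vanishes in stale states and totals at most $C(|\Delta|\,\mathbb E_\Delta I+\Delta^2T)$ elsewhere.

The terminal value of $V$ has mean at most $C\,\mathbb E[1+\max_{t\le T}z_1(t)]\le C\log T$. The last sum in (2) is at least $\Gamma(T-t_n)-C$. For small $|\Delta|$, every policy therefore satisfies

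$$J_T(\pi,f^\Delta)\ge(\alpha+\Gamma)T+\tfrac18\mathbb E_\Delta I+\Delta\,\mathbb E_\Delta Z-C(\Delta^2T+\log T).\tag{6}$$

Let $\mathbb P_\Delta$ be the law of the seed and of the observations before slot $T$. By the chain rule and Proposition 3(ii),

$$\mathrm{KL}(\mathbb P_\Delta\,\|\,\mathbb P_{\Delta'})\le C\big(\Delta^2\,\mathbb E_\Delta I+\Delta^4T\big),\qquad\Delta'\in\{0,-\Delta\}.\tag{7}$$

Take $\Delta=\delta T^{-1/3}$, with $\delta>0$ fixed. For $\pi_4$ and $\pi_5$ we have $G=0$, $I=0$ and $T-t_n\le5$. Paying for the poll in slot 1 costs only $\alpha$. So for these policies (6) also holds in reverse, with the error term added.

Since $|Z|\le CT$ and $\Delta^4T\to0$, (7) and Pinsker's inequality give $\mathbb E_{\pm\Delta}Z=\Lambda_rT+o(T)$ under $\pi_r$. Hence

$$\begin{aligned}J_T(\pi_5,f^{\Delta})&\le(\alpha+\Gamma)T+\Lambda_5\Delta T+o(\Delta T),\\ J_T(\pi_4,f^{-\Delta})&\le(\alpha+\Gamma)T-\Lambda_4\Delta T+o(\Delta T).\end{aligned}\tag{8}$$

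Let $\gamma=\Lambda_4-\Lambda_5>0$. Suppose that $\pi$ has regret at most $\gamma\Delta T/4$ under both $f^{\Delta}$ and $f^{-\Delta}$. Then (6) and (8) give $\mathbb E_\Delta I\le C\Delta T$. By (7), the divergence between $\mathbb P_\Delta$ and $\mathbb P_{-\Delta}$ is at most $C\delta^3$, so

$$|\mathbb E_\Delta Z-\mathbb E_{-\Delta}Z|\le C\delta^{3/2}T.$$

Add (6) for the two signs and subtract (8). The two regrets sum to at least $\Delta T(\gamma-C\delta^{3/2}-o(1))$. For small $\delta$ and large $T$, this exceeds $\gamma\Delta T/2$, a contradiction. The theorem follows with $c=\gamma\delta/4$. ∎

## IV. Scheduling from an Unknown State

We return to a general network. From now on, $C$ denotes constants that depend only on the network and on $\mu$, never on $f$. We scale the weights so that $\alpha_i\ge1$.

Let $\mathcal F_\mu^M$ be the compact set of $f\in\mathcal F_\mu$ with all $X_i\le M$. In this section and the next, we study a *block* of slots $1,\dots,L$ with $L\le2^M$.

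For $f\in\mathcal F_\mu^M$, the vector $\mathbf z(t)\in\{0,\dots,M-1\}^N$ is a Markov chain that does not depend on the decisions. If $\bar F_i(z_i)=0$, we let source $i$ generate in the next slot, so that every initial state is allowed.

An *informed scheduler* from slot $t$ has three advantages. It knows $\mathbf z(t)$. It *starts fresh*, meaning $g_i(t)=z_i(t)$ for all $i$. Its first flag from each source tells it whether a packet was generated after slot $t$. Let $\Psi_t(\mathbf z)$ be its least expected cost in slots $t,\dots,L$, with $\Psi_t=0$ for $t>L$. We abbreviate $\Psi_t(\mathbf z(t))$ to $\Psi_t$.

Let $\mathcal H_t$ contain all states up to slot $t$, all channel variables before slot $t$, and all seeds. Given $\mathcal H_t$, an informed scheduler can reproduce the flags of any policy, and (1) is monotone in the initial ages. Hence every policy satisfies

$$\mathbb E\Big[\sum_{\tau=t}^LA(\tau)\,\Big|\,\mathcal H_t\Big]\ge\Psi_t.\tag{9}$$

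The *excess* of a policy that starts fresh at $t$ is $\mathbb E[\sum_{\tau\ge t}A(\tau)-\Psi_t]$. A policy is *cold* from $t$ if it uses no earlier observation and discards the first flag from each source.

For a run that starts at $t$, define

$$y_i(t)=0,\qquad y_i(\tau+1)=(1-\xi_i(\tau))y_i(\tau)+1,\qquad Y(\tau)=\sum_i\alpha_iy_i(\tau),$$

$$\sigma_i(\tau)=\prod_{s=t}^{\tau-1}(1-\xi_i(s)),\qquad W=\sum_i\alpha_i\sum_{\tau=t}^L\sigma_i(\tau).$$

The BS observes $Y$. Three facts follow from (1) by induction:

- After a fresh start, $y_i\le g_i\le y_i+M$.
- For every $j\ge0$, $y_i(t+j)\ge j\,\sigma_i(t+j)$.
- Raising each initial age by at most $\delta$ raises the total cost by at most $\delta W$.

*Round robin* polls one source per slot in cyclic order. Under round robin, $\mathbb E\,Y\le C$.

### A. The Value of Knowing the State

**Proposition 5.** *There are constants $C_1,C_2$ for which the following holds, with $R=C_2M^4$ and $\kappa=C_1\sqrt R$. For every $f\in\mathcal F_\mu^M$, every $t$ and every distribution of $\mathbf z(t)$, some cold policy has excess at most $R$ and $\mathbb E\,W\le\kappa$.*

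The idea is that an informed scheduler occasionally loses its advantage through uplink failures. An uninformed BS can imitate what it does after such an outage.

*Proof.* We use backward induction on $t$. The claim is trivial for $t>L$. The constants $C$ below do not depend on $C_1$ or $C_2$.

*Step 1: If the claim holds after $t$, then any scheduler that starts fresh at $t$ with excess at most $R$ has $\mathbb E\,W\le\kappa$.*

Let $1\le n\le L-t+1$. An informed scheduler may run round robin for $n$ slots, and then use the cold policy for the resulting distribution of $\mathbf z(t+n)$. At the switch, the ages exceed the fresh ones by at most $Y(t+n)+M$. This quantity is independent of the later run. Therefore

$$\Psi_t\le\mathbb E[\Psi_{t+n}\mid\mathbf z(t)]+R+CM(n+\kappa).\tag{10}$$

By (9) at slot $t+n$, a scheduler with excess at most $R$ thus pays at most $2R+CM(n+\kappa)$ in expectation during its first $n$ slots.

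Put $P_j=\mathbb E\sum_i\alpha_i\sigma_i(t+j)$, which is nonincreasing in $j$. Those $n$ slots cost at least $\frac12n(n-1)P_{n-1}$. For $j\ge1$, this gives

$$P_j\le C\min\Big\{1,\ \frac{R+M\kappa}{j^2}+\frac Mj\Big\}.$$

Summing, and using $L\le2^M$, we get $\mathbb E\,W\le C'(\sqrt{R+M\kappa}+M^2)$ for a constant $C'\ge1$. Choose $C_1=3C'$ and $C_2\ge C_1^2$. Then $M\kappa\le R$ and $M^2\le\sqrt R$, so $\mathbb E\,W\le\kappa$.

*Step 2: A probe.*

Call a source *exposed* if $p_i^S=1$ and $X_i$ is not constant. Let $D=(N+1)(\mu+1)$ and $t'=t+D$. If $t'>L$, any policy costs at most $CM\le R$ for large $C_2$, and Step 1 finishes the proof. So assume $t'\le L$.

In slots $t,\dots,t'-1$, poll each non-exposed source in its own run of $\mu+1$ consecutive slots. Poll all exposed sources together in the last $\mu+1$ slots, which (A2) permits. Let $O$ be the record of this probe, without the first flags.

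Let $\mathcal S$ be the event that all these polls succeed and that $O$ contains a new flag from every source. By (A1),

$$\mathbb P(\mathcal S)\ge s_0:=\prod_i\tfrac12(p_i^S)^{\mu+1}.$$

On $\mathcal S$, the first new flag of source $i$ in $O$ identifies an exact generation slot $a_i>t$.

*Step 3: Imitating the informed scheduler after an outage.*

Run a deterministic optimal informed scheduler $\pi^\circ$ from slot $t$ on the same generation processes, with independent channels. Let $\mathcal B$ be the event that all its uplinks with $p_i^S<1$ are off in slots $t,\dots,t'-1$. This event is independent of the sources and of the probe. Its probability $\beta>0$ depends only on the network and $\mu$.

Consider the continuation of $\pi^\circ$ from $t'$, with its ages reset to fresh. Let $b(O)\ge0$ be the conditional excess of this continuation given $O$ and $\mathcal B$. Dropping the cost before $t'$, and applying (9) outside $\mathcal S\cap\mathcal B$, gives

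$$\mathbb E\,\Psi_t\ge\mathbb E\,\Psi_{t'}+\beta\,\mathbb E[\mathbf 1_{\mathcal S}\,b(O)].\tag{11}$$

On $\mathcal S$, the BS can reproduce this continuation in distribution. Call the path of $z_i$ over $[t,a_i]$ its *prefix*. By the renewal property, given $O$, the prefixes are independent of the paths after the slots $a_i$.

On $\mathcal B$, the knowledge of $\pi^\circ$ at $t'$ is a function of the prefixes and $O$. Indeed, it has heard nothing from the lossy sources. The record $O$ determines each exposed source on $[a_i,t'-1]$. Every remaining source is periodic and is determined by $a_i$ from then on.

The BS therefore samples the prefixes from their conditional distribution given $O$, and continues $\pi^\circ$ from the resulting history. It can supply the next flag from each source as follows:

- For a lossy source, the flag is new, because $a_i>t$.
- For an exposed source, it combines the path up to $t'-1$ with its own flag.
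- For any other source, it computes the flag from the period.

All later flags coincide with the real ones.

*Step 4: Contraction.*

Our cold policy first runs the probe. If $\mathcal S$ occurs and $b(O)\le R/2$, it uses the imitation of Step 3. Otherwise, it uses the policy given by the induction hypothesis for the distribution of $\mathbf z(t')$ given $O$.

Let $x(O)\le R$ be the conditional excess of the chosen continuation from a fresh start. In both cases, on $\mathcal S$,

$$x(O)-\beta\,b(O)\le(1-\beta/2)R.$$

By Step 1 at slot $t'$, the continuation has $\mathbb E[W\mid O]\le\kappa$. The probe costs at most $CM$, and it leaves the ages at most $D+M$ above fresh. With (11), the total excess is at most

$$CM+(D+M)\kappa+\big(1-\tfrac12\beta s_0\big)R.$$

Since $M\kappa/R\le C_1/\sqrt{C_2}$, this is at most $R$ for large $C_2$. Step 1 then bounds $\mathbb E\,W$. ∎

### B. Guarded Policies

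The ages are unbounded, so we need policies that keep them small even under a wrong model. A policy on the block is *guarded* if it switches to round robin for the rest of the block as soon as $Y(t)>B$. Here $B=CM^3$, with the constant fixed in the next proof.

Let $\rho_f(\pi,\mathbf z)$ be the excess of $\pi$ over the whole block, under $f$ and from $\mathbf z(1)=\mathbf z$.

**Proposition 6.** *(i) For every $f\in\mathcal F_\mu^M$, there is a guarded cold policy $\pi_f$ with $\rho_f(\pi_f,\mathbf z)\le CM^4$ for all $\mathbf z$.*

*(ii) For every guarded policy and every realization of the sources, $\max_tY(t)\le CM^3$ with probability at least $1-L^{-4}$. In particular, $\mathbb E\,Y(t)\le CM^3$.*

*Proof.* (i) Fix a distribution of $\mathbf z(1)$, and take an optimal deterministic cold policy for it. Its excess is at most $R$. After any observation history of positive probability, it does at least as well as switching to the policy of Proposition 5. With (9) and (10), this gives, for $t+n\le L+1$,

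$$\mathbb E\Big[\sum_{\tau=t}^{t+n-1}Y(\tau)\,\Big|\,\text{observations before }t\Big]\le\kappa Y(t)+2R+CM(n+\kappa).$$

Let $n=\lceil16\kappa\rceil$ and $d=n\sum_i\alpha_i$, so that $Y$ grows by at most $d$ in $n$ slots. Choose $B_0=CM^2\ge2d$ such that the right side is at most $2\kappa Y(t)$ whenever $Y(t)\ge B_0$. By Markov's inequality, $Y$ then halves within $n$ slots with probability at least $3/4$.

Start at a slot where $Y$ has just crossed $B_0$ upwards. Place each subsequent checkpoint at the next halving or after $n$ slots, whichever comes first. Between checkpoints, $Y$ falls by at least $d$ with probability at least $3/4$, and it never rises by more than $d$.

Since $\frac34\cdot\frac12+\frac14\cdot2<1$, the sequence $2^{Y/d}$ is a supermartingale along the checkpoints, until $Y<B_0$ or fewer than $n$ slots remain. The maximal inequality and a union bound over starting slots give

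$$\mathbb P\big(\max_tY(t)>B_0+(k+2)d\big)\le L\,2^{-k}.$$

Take $k=4M$ and $B\ge B_0+(k+2)d$. Adding the guard changes the run with probability at most $L^{-3}$. A block always costs at most $CL(L+M)$, so the excess grows by at most $CM$.

Thus, for each distribution of $\mathbf z(1)$, some guarded cold policy has excess at most $CM^4$. There are finitely many states and finitely many deterministic policies. The minimax theorem gives a mixture $\pi_f$ that achieves this bound for every state.

(ii) After the switch, consider stretches of $CM$ consecutive slots. For large $C$, a union bound shows that each stretch contains a successful poll of each source, except with total probability $L^{-4}$. In that case, $y_i$ exceeds its value at the switch by at most $CM/p_i^D$. The bound on the mean follows because $Y\le CL$ always. ∎

## V. Robustness to Estimation Errors

We now run $\pi_{\hat f}$ when the true model is $f$. We do not compare the optimal costs of the two models, because both depend on slowly changing phases. We compare two policies on the same realization of the sources, where that dependence cancels.

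Write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ for the squared Hellinger distance.

**Proposition 7.** *Let $f,\hat f\in\mathcal F_\mu^M$. Let $H$ be the Hellinger distance between the laws of $(\mathbf z(t))_{t\le L}$ under $f$ and $\hat f$, both started at $\mathbf z$. Then*

$$\rho_f(\pi_{\hat f},\mathbf z)\le C\big(M^5+M^3LH^2\big).$$

*Proof.* Run $\pi=\pi_{\hat f}$ and $\pi'=\pi_f$ on the same sources and channels. Define

$$d(t)=A^\pi(t)-A^{\pi'}(t),\qquad\mathcal D=\sum_{t=1}^Ld(t),\qquad x=\rho_f(\pi,\mathbf z)+\rho_{\hat f}(\pi',\mathbf z).$$

By Proposition 6(i), and by Cauchy–Schwarz applied to $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$,

$$x-CM^4\le\mathbb E_f\mathcal D-\mathbb E_{\hat f}\mathcal D\le H\sqrt{2\mathbb E_f\mathcal D^2+2\mathbb E_{\hat f}\mathcal D^2}.\tag{12}$$

We bound the second moments in terms of $x$ itself. Fix either model, and use it for $\mathbb E$, $\Psi$ and $\rho$. Define

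$$e^\pi(t)=\mathbb E\Big[\sum_{\tau\ge t}A^\pi(\tau)\,\Big|\,\mathcal H_t\Big]-\Psi_t,$$

which is nonnegative by (9).

Consider following $\pi$ before slot $t$, and then using the policy of Proposition 5 for the current posterior. This policy costs at least $\Psi_1$. Hence

$$\Psi_1\le\mathbb E\sum_{\tau<t}A^\pi(\tau)+\mathbb E\,\Psi_t+R+\kappa\,\mathbb E[Y(t)+M].$$

Rearranging and using Proposition 6 gives

$$\mathbb E\,e^\pi(t)\le\rho(\pi,\mathbf z)+CM^5\le x+CM^5.\tag{13}$$

The same holds for $\pi'$.

Next, $\mathcal D^2\le2\sum_td(t)\sum_{\tau\ge t}d(\tau)$. The variable $d(t)$ is $\mathcal H_t$-measurable. The conditional mean of the inner sum is $e^\pi(t)-e^{\pi'}(t)$, because $\Psi_t$ cancels. Therefore

$$\mathbb E\,\mathcal D^2\le2\sum_t\mathbb E\big[|d(t)|\,(e^\pi(t)+e^{\pi'}(t))\big]\le CLM^3(x+M^5).\tag{14}$$

For the last step, Proposition 6(ii) gives $|d(t)|\le CM^3$ outside an event of probability $2L^{-4}$, and there we use (13). On that event, each summand is at most $CL(L+M)^2$, so the event contributes at most $CM^2$ in total.

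Substituting (14) into (12),

$$x\le CM^4+CH\sqrt{LM^3(x+M^5)}\le CM^4+\tfrac12(x+M^5)+CM^3LH^2.$$

Solving for $x$ proves the claim, since both excesses are nonnegative. ∎

## VI. Learning Policy

The policy alternates between measuring inter-generation periods and running $\pi_{\hat f}$ on a block.

A *sweep* polls each source in turn for $2M+1$ consecutive slots, labeled $0,\dots,2M$. It extracts at most one sample per source. Let $a$ be the first slot in $\{1,\dots,M\}$ that has a new flag and directly follows a successful poll. Let $a+X$ be the next slot with a new flag. If these slots exist, $X\le M$, and the poll in slot $a+X-1$ succeeded, keep $X$. When $X=1$, keep it only with probability $p_i^S$.

Let $p=\min_ip_i^S$, and let $C_0$ be a large integer that depends only on the network and $\mu$.

> **Algorithm 1: Learning Policy $\pi^{\mathrm L}$**
>
> For each epoch $j=0,1,\dots$, consisting of slots $2^j,\dots,2^{j+1}-1$, discard all samples and set $M=C_0(j+1)$ and $L=\lceil2^{j/3}\rceil$. For rounds $k=1,2,\dots$, until the epoch ends:
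>
> 1. Let $n=\lfloor p^4(k-1)/2\rfloor$. If $n\ge1$ and every source has at least $n$ samples, let $\tilde f_i$ be the empirical PMF of its first $n$ samples, and choose $\hat f\in\mathcal F_\mu^M$ to minimize $\sum_iH^2(\hat f_i,\tilde f_i)$. Otherwise, choose any $\hat f\in\mathcal F_\mu^M$.
> 2. Perform one sweep and store its samples.
> 3. Run $\pi_{\hat f}$ for $L$ slots, with a new seed.

**Theorem 8.** *For every network and every $\mu$, there is a constant $C$ such that, for all $T\ge2$ and all $f$ satisfying (A1) and (A2),*

$$\mathrm{Reg}_T(\pi^{\mathrm L},f)\le C\,T^{2/3}\log^5T.$$

*In particular, $\pi^{\mathrm L}$ minimizes the EWSAoI for every such $f$, among all policies with the observations of Sec. II-B.*

*Proof.* Fix an epoch $j$ and write $T_j=2^j$. We compare $\pi^{\mathrm L}$ with an arbitrary policy on any initial part of this epoch.

*Truncation.* Replace each $X_i$ by $\min\{X_i,M\}$, from slot 1 onwards. By (A1), this changes the first $2T_j$ slots with probability at most $2NT_j2^{-\lfloor M/\mu\rfloor}\le CT_j^{-2}$. These slots always cost at most $CT_j^2$, so the expected cost of any policy changes by at most $C$. Truncation preserves (A1) and (A2). We may therefore assume $f\in\mathcal F_\mu^M$.

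*Estimation.* In each sweep, the slot $a$ exists with conditional probability at least $p^2$. Given the past up to $a$, the next inter-generation period has PMF $f_i$. It is kept with probability exactly $(p_i^S)^2$, whatever its value, and no incorrect value is ever kept. Hence the samples are i.i.d. with PMF $f_i$, and each sweep yields one with conditional probability at least $p^4$.

By a Chernoff bound, step 1 lacks samples with probability at most $Ne^{-p^4(k-1)/8}$. For $n$ i.i.d. samples,

$$\mathbb E\,H^2(\tilde f_i,f_i)\le\sum_{x:f_i(x)>0}\frac{\mathbb E(\tilde f_i(x)-f_i(x))^2}{f_i(x)}\le\frac Mn.$$

Since $f$ is feasible in step 1, the triangle inequality shows that in round $k$,

$$\mathbb E\sum_iH^2(f_i,\hat f_i)\le CM/k.\tag{15}$$

*Distance between path laws.* Let $\mathbf z$ be the state at the start of the block. The path of source $i$ is determined by its waiting time to the next generation and by at most $L$ further periods.

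For nonzero vectors, $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|$. Apply this to $\sqrt{f_i}$ and $\sqrt{\hat f_i}$ restricted to values above $z_i$. The two waiting-time laws then have squared distance at most $4H^2(f_i,\hat f_i)/\bar F_i(z_i)$. This bound is trivial if $\hat f_i$ has no mass above $z_i$.

Squared Hellinger distance is subadditive over products and does not increase under maps. So the distance in Proposition 7 satisfies

$$H^2\le\sum_i\Big(L+\frac4{\bar F_i(z_i)}\Big)H^2(f_i,\hat f_i).$$

The estimate is fixed before the sweep, more than $M$ slots before the block. Given the history at that time, $\mathbb P(z_i=x)\le\bar F_i(x)$, so $1/\bar F_i(z_i)$ has conditional mean at most $M$. Since $M\le CL$, (15) gives $\mathbb E\,H^2\le CLM/k$.

By Proposition 7, block $k$, started fresh, has expected excess at most

$$C\big(M^5+M^4L^2/k\big).\tag{16}$$

*Ages carried between blocks.* Let $\hat y_i$ follow the recursion for $y_i$ from slot 1, so that $g_i\le\hat y_i+M$. After a complete sweep, for large $C_0$,

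$$\mathbb E\,\hat y_i\le N(2M+1)+2T_j(1-p_i^Sp_i^D)^{2M+1}\le CM.$$

In the following block, $\hat y_i$ is at most its starting value plus the block's own $y_i$. In a sweep, it grows by at most $CM$. These bounds and Proposition 6(ii) hold for any realization of the sources, and they also apply to the preceding epoch. Hence $\mathbb E\,A(t)\le CM^3$ in every slot of the epoch. The finitely many epochs too short for a complete round only affect $C$.

From $y_i(1+s)\ge s\,\sigma_i(1+s)$ and Proposition 6(ii), a block has $\mathbb E[W\mid\text{past}]\le CM^3\log(2L)\le CM^4$. Starting it with the actual ages instead of fresh ones therefore adds at most $CM^5$ in expectation.

*Summation.* The blocks occupy deterministic slots, and the sources do not depend on the policy. By (9), every policy pays at least the expected informed optimum on each complete block.

There are at most $T_j/L$ complete blocks. Each sweep costs at most $CM^4$, and an incomplete block costs at most $CLM^3$. By (16), the expected cost of $\pi^{\mathrm L}$ exceeds that of any policy by at most

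$$C\big(M^5T_j/L+M^4L^2\log(2T_j)+LM^4\big)\le C(j+1)^5\,2^{2j/3}.$$

Summing over $j\le\log_2T$ proves the regret bound. Dividing by $T$ proves the statement about the EWSAoI. ∎

**Remark 9.** For the network of Theorem 1 and every $\mu$, the minimax regret over $\mathcal F_\mu$ is $T^{2/3}$ up to a factor $O(\log^5T)$. For any network and any $f\in\mathcal F_\mu$, the EWSAoI of $\pi^{\mathrm L}$ is at most that of the feedback-free Max-Weight policy of [1], even when the latter is given the true distributions.

## VII. Final Remarks

This paper studies a BS that knows neither the AoI nor the packet generation statistics. Under (A1) and (A2), and with known channel reliabilities, new-or-repeated flags suffice to reach the same long-run AoI as the best policy that knows the statistics. The regret is $O(T^{2/3}\log^5T)$, however slowly the sources mix, and a fixed two-source network shows that the exponent cannot be lowered in general.

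Three questions remain open. First, computing $\pi_{\hat f}$ means solving a very large finite game, and our constant involves the inverse probability of the outage in Proposition 5. Efficient planning and polynomial dependence on $N$ are not established. Second, we do not know whether (A2) is necessary. Third, the lower bound uses loss-free links. Uplink failures randomize the polling windows and may provide free exploration, so a faster rate is not ruled out for a fixed network in which every uplink is lossy.
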